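# The Limits of the Subadditive Approach to Integer Programming: Conditional Lower Bounds for All Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer programs have optimal subadditive dual functions, but the known constructions are either long to write down or hard to evaluate. We show that, under standard complexity assumptions, no encoding avoids this. Suppose that some pair of disjoint NP/poly sets cannot be separated by polynomial-size circuits, or that NP is hard on average for circuits. Then there are set partitioning problems, with a positive integrality gap and at most three ones per column, for which no subadditive function with a polynomial-size circuit improves on the linear programming bound. Under the first assumption we also determine how well such functions approximate. With at most $k$ ones per column, $k$ a large constant, their worst-case gap is $(1+o(1))\ln k$ for set covering and $\Theta(k)$ for set packing. Linear functions already attain these ratios. The functions may depend arbitrarily on the instance, and their subadditivity need not be verifiable.

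**Keywords:** integer programming, duality, computational complexity

## 1 Introduction

An optimal dual vector of a linear program (LP) is a short list of prices. It bounds the effect of a change in the right hand side and tells whether a new column is worth adding. Does an integer program (IP) have prices of the same kind? They must be nonlinear, and we may allow unlimited time for finding them. Once found, however, they should be compact and quick to use.

The classical candidates are the subadditive functions of Gomory (1969) and Johnson (1973), see also Wolsey (1981). Let $A=(a_1,\dots,a_n)\in\mathbb Z_+^{m\times n}$, $b\in\mathbb Z^m_+$ and $c\in\mathbb Z^n$, with $0\ne a_j\le b$ for all $j$. Write $[0,b]=\{d\in\mathbb Z^m:0\le d\le b\}$.

**Definition 1.** *A function $F$ on $[0,b]$ is subadditive if $F(0)=0$ and $F(d+d')\le F(d)+F(d')$ whenever $d+d'\le b$. It is feasible if $F(a_j)\le c_j$ for all $j$.*

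Every feasible IP satisfies
$$z^{\rm IP}=\min\{cx:Ax=b,\ x\in\mathbb Z^n_+\}=\max\{F(b):F\text{ feasible and subadditive}\}.$$
A maximizer is called an *optimal subadditive function* (OSF). Klabjan (2003) singles out the encoding and the computation of an OSF as the two basic obstacles to using this duality. He proves that there is always an OSF among the generator functions
$$F_\alpha(d)=\alpha d-\max\{(\alpha A-c)x:Ax\le d,\ x\in\mathbb Z^n_+\}.\tag{1}$$
Cheung and Moazzez (2016) and Angulo et al. (2024) extend this to mixed integer and conic programs. A generator function is encoded by one vector, but evaluating it means solving an IP. We ask whether any family of OSFs is easy both to encode and to evaluate. The following measure covers all encodings at once.

**Definition 2.** *The size of $F$ is the least size of a Boolean circuit that maps $d$, in binary, to the numerator and denominator of $F(d)$.*

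Functions that have descriptions of polynomial length and a polynomial-time evaluation algorithm have polynomial size.

The NP-hardness of integer programming does not answer the question. The function is chosen after the instance, may contain $z^{\rm IP}$ as a constant, and has to be accurate only at $b$. The argument from NP $\ne$ co-NP, used by Klabjan (2003) and in a similar form for auction prices by Roughgarden and Talgam-Cohen (2015), needs an efficient test of dual feasibility. For a general circuit, subadditivity is itself a co-NP statement.

The known unconditional bounds are of a different kind. Blair and Jeroslow (1986) show that expressions for an OSF can need exponential space, and the cutting plane bound of Pudlák (1997) excludes short compositions of roundings. These results concern a fixed syntax. Nisan and Segal (2006) show that exponentially many prices are needed when the input itself is exponentially long. We know of no earlier result that excludes OSFs of polynomial size.

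We use two assumptions. A set $R\subseteq\{0,1\}^N$ has *nondeterministic size* at most $s$ if $R=\{u:\Gamma(u,\xi)=1\text{ for some }\xi\}$ for a circuit $\Gamma$ of size at most $s$. A circuit *separates* two sets if it accepts all of the first and none of the second.

**Assumption 1 (inseparable pairs).** *For every polynomial $p$ there are $s$ and disjoint sets $R_0,R_1\subseteq\{0,1\}^N$ of nondeterministic size at most $s$ that no circuit of size at most $p(s)$ separates.*

This is the conjecture that propositional logic lacks Craig interpolants of polynomial size. It holds if $\mathrm{NP}\cap\text{co-NP}\not\subseteq\mathrm{P/poly}$, Mundici (1984). It also holds if there are one-way functions secure against circuits, by Håstad et al. (1999) and Naor (1991).

**Assumption 2 (average-case hardness).** *There are a language $Y\in\mathrm{NP}$ and a polynomial $q$ such that, for every polynomial $p$, the following holds for some $r\geq1$. Every circuit of size at most $p(r)$ that accepts all of $Y\cap\{0,1\}^r$ accepts at least $2^r/q(r)$ other strings.*

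This holds whenever some NP language is hard on average for circuits under the uniform distribution. Our main results are the following.

1. Under either assumption, there are set partitioning problems with at most three ones per column and $z^{\rm IP}\ge1$ for which no feasible subadditive function of polynomial size gives a positive bound (Theorem 1).
2. Under Assumption 1, for set covering with at most $k$ ones per column, $k$ a large constant, such functions can all be off by a factor $\ln k-O(\ln\ln k)$ (Theorem 2). The LP bound is off by at most $1+\ln k$.
3. Under Assumption 1, the corresponding factor for set packing is $\Omega(k)$ (Theorem 3). The LP bound is off by at most $k$.

Some unproven assumption is necessary, since OSFs of polynomial size exist if $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Remark 2).

The ratios in Theorems 2 and 3 match the hardness of approximation results of Trevisan (2001) and Lee et al. (2024). Those results do not imply ours, for the reasons given above. We need instances in which a good bound at the single point $b$ forces $F$ to solve a hard problem at other points.

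Section 2 develops this mechanism. Section 3 treats optimal functions, and Section 4 treats covering and packing. Section 5 gives applications to cutting planes, the group problem and the computation of an OSF.

### Notation

We write $[L]=\{1,\dots,L\}$, and $\mathbf 1$ is the vector of ones. A 0/1 vector is identified with its set of rows. Gates have fan-in at most two, and the size of a circuit counts all nodes, including inputs and outputs. Polynomials have nonnegative integer coefficients, and $\mathrm{poly}(\cdot)$ denotes a suitable fixed polynomial. For a distribution $\mu$ and a circuit $C$, $\mu(C)$ is the acceptance probability. We measure sizes in terms of $m$, since the problems in our theorems have polynomially many distinct columns.

**Example.** Let $R_i$ consist of the pairs $(K,j)$ such that $K$ is a product of two primes of at most $r$ bits and bit $j$ of the smaller prime is $i$. The sets $R_0,R_1$ are disjoint and have nondeterministic size $\mathrm{poly}(r)$. A circuit that separates them can be used to factor every such $K$. □

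## 2 Splittings and Inseparable Families

Our bounds hold for a class larger than the subadditive functions. Call $F$ a *dual function* if $F(0)=0$ and
$$F(d+a_j)\le F(d)+c_j\qquad\text{whenever } d,\ d+a_j\in[0,b].\tag{2}$$
These are the dual solutions of the shortest path formulation of the IP. Every feasible subadditive function is a dual function.

**Definition 3.** *A family $R_1,\dots,R_L\subseteq\{0,1\}^N$ is $S$-inseparable if any circuits $C_1,\dots,C_L$ of size at most $S$, where $C_i$ accepts all of $R_i$, accept a common string.*

*A splitting of an IP along the family consists of integer budgets $\theta_i$ and maps $d_i:\{0,1\}^N\to\mathbb Z^m_+$ such that*

1. *$\sum_i d_i(u)=b$ for every $u$;*
2. *if $u\in R_i$, then $d_i(u)=Ax$ for some $x\in\mathbb Z^n_+$ with $cx\le\theta_i$.*

*Its size is that of a circuit computing all $d_i(u)$ and $\theta_i$ from $u$.*

A string in all the sets $R_i$ would give a solution of cost at most $\sum_i\theta_i$. The next lemma shows that a small dual function behaves as if such a string existed. For two sets the argument is akin to feasible interpolation in proof complexity, see Krajíček and Pudlák (1998).

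**Lemma 1.** *Suppose that an IP has a splitting of size at most $S$ along a $\mathrm{poly}(S)$-inseparable family. Then every dual function of size at most $S$ satisfies $F(b)\le\sum_i\theta_i$.*

*Proof.* Put $b_i(u)=d_1(u)+\dots+d_i(u)$ and $b_0(u)=0$. Let $C_i$ accept $u$ if
$$F(b_i(u))-F(b_{i-1}(u))\le\theta_i.$$
This circuit has size $\mathrm{poly}(S)$. If $u\in R_i$, we can pass from $b_{i-1}(u)$ to $b_i(u)$ by adding, one at a time, columns of total cost at most $\theta_i$. All intermediate vectors lie in $[0,b]$, so $C_i$ accepts $u$ by (2). Hence some $u$ is accepted by every $C_i$. Summing its $L$ inequalities proves the claim. □

*Remark 1.* Exact evaluation is not essential. If a circuit computes a real-valued $F$ within an error $\delta$, the same proof with thresholds $\theta_i+2\delta$ gives $F(b)\le\sum_i\theta_i+4L\delta$.

We next construct inseparable families. Say that $\nu$ *$(S,\eta)$-imitates* $\mu$ if $\nu(C)\ge\mu(C)-\eta$ for every circuit $C$ of size at most $S$. If $\nu_i$ $(S,\eta)$-imitates $\mu_i$ for each $i\in[t]$, then
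$$\nu_1\times\dots\times\nu_t\quad(S,t\eta)\text{-imitates}\quad\mu_1\times\dots\times\mu_t.\tag{3}$$
To see this, replace one factor at a time and condition on the other coordinates. The following use of the minimax theorem is standard, see e.g. Barak et al. (2003).

**Lemma 2.** *Let $\mathcal P,\mathcal Q$ be nonempty compact convex sets of distributions on $\{0,1\}^N$, and let $0<\eta<1$. If no $\nu\in\mathcal Q$ $(S,\eta)$-imitates any $\mu\in\mathcal P$, then some average $f$ of $O(N/\eta^2)$ circuits of size at most $S$ satisfies $\mathbb E_\mu f>\mathbb E_\nu f$ for all $\mu\in\mathcal P,\nu\in\mathcal Q$.*

*Proof.* By the minimax theorem some convex combination $\bar f$ of such circuits has $\mathbb E_\mu\bar f-\mathbb E_\nu\bar f\ge\eta$ for all $\mu,\nu$. Sample $O(N/\eta^2)$ circuits from it. By Hoeffding's inequality, with positive probability their average is within $\eta/3$ of $\bar f$ at all $2^N$ points. □

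**Lemma 3.** *Suppose that no circuit of size $\mathrm{poly}(S,N,2^\ell)$ separates $R_0,R_1\subseteq\{0,1\}^N$. Then the sets*
$$R_I=R_{i_1}\times\dots\times R_{i_\ell},\qquad I=(i_1,\dots,i_\ell)\in\{0,1\}^\ell,$$
*form an $S$-inseparable family.*

*Proof.* Both sets are nonempty. Apply Lemma 2 to the distributions on $R_0$ and those on $R_1$, with $\eta=1/(\ell2^{\ell+1})$. A threshold of $f$ would separate the sets, so some $\nu$ on $R_1$ imitates some $\mu$ on $R_0$. By (3), a circuit of size at most $S$ that accepts all of $R_I$ rejects a sample from $\nu^\ell$ with probability at most $2^{-\ell-1}$. A union bound over $I$ completes the proof. □

The next proof combines the counting of yes-instances, as in Feigenbaum and Fortnow (1993), with the random shifts of Lautemann (1983). Hubáček et al. (2017) use such shifts to obtain hard total search problems.

**Lemma 4.** *Under Assumption 1 or Assumption 2, for every polynomial $p$ there are $s$ and a $p(s)$-inseparable family of $L$ sets, $2\le L\le s$, that have nondeterministic size at most $s$ and empty intersection.*

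*Proof.* Under Assumption 1 use Lemma 3 with $\ell=1$.

Under Assumption 2, for a length $r$ put
$$\varepsilon=1/q(r),\qquad t=100\,r\,q(r)^4,\qquad N=tr,\qquad L=N+1,\qquad \eta=1/(4tL).$$
Then $\exp(-t\varepsilon^2/2)\le1/(4L)$. Let $\rho$ be the density of $Y_r=Y\cap\{0,1\}^r$. Let $Z\subseteq\{0,1\}^N$ consist of the $t$-tuples with at least $(\rho+\varepsilon/2)t$ entries in $Y_r$. By Hoeffding's inequality $Z$ has density at most $1/2$. The expected number of strings common to $L$ independent random shifts of $Z$ modulo 2 is therefore at most $2^{N-L}<1$. Fix shifts $R_1,\dots,R_L$ with empty intersection. Their number and nondeterministic sizes are bounded by a polynomial $s=s(r)$.

Put $S=p(s)$. Choose $r$ by Assumption 2, applied to a polynomial large enough for the threshold circuit below. The two constant circuits show that $Y_r\ne\emptyset$ and $\rho+\varepsilon\le1$. We claim that the uniform distribution $U$ on $\{0,1\}^r$ $(2S,\eta)$-imitates some $\mu$ with $\mu(Y_r)\ge\rho+\varepsilon$.

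Otherwise take $f$ from Lemma 2. Let $f_0$ be its minimum and $f_1$ its minimum on $Y_r$. Choosing $\mu$ supported on the two minimizers gives
$$0\le\mathbb E_U(f-f_0)<(\rho+\varepsilon)(f_1-f_0).$$
By Markov's inequality, the circuit testing $f\ge f_1$ accepts less than a fraction $\rho+\varepsilon$ of all strings. It accepts all of $Y_r$ and has size polynomial in $r$. This contradicts the choice of $r$ and proves the claim.

Hoeffding's inequality gives $\mu^t(Z)\ge1-1/(4L)$. Let $C_i$ have size at most $S$ and accept all of $R_i$. Shifting its input gives a circuit of size at most $2S$ that accepts all of $Z$. By (3) and the shift invariance of $U^t$, $C_i$ rejects at most a fraction $1/(2L)$ of all strings. Hence $C_1,\dots,C_L$ accept a common string. □

## 3 Optimal Subadditive Functions

**Theorem 1.** *Suppose that Assumption 1 or Assumption 2 holds. For every polynomial $p$ there is a feasible set partitioning problem, with costs in $\{0,1\}$ and at most three ones per column, such that $z^{\rm IP}\ge1$ while $F(\mathbf 1)\le0$ for every dual function $F$ of size at most $p(m)$. In particular, every OSF has size greater than $p(m)$.*

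*Proof.* Take a family from Lemma 4, with circuits $\Gamma_i(u,\xi_i)$. Indices $i$ are read modulo $L$. For a gate $g$, let $N(g)$ consist of $g$ and its predecessors.

The *private rows* of $\Gamma_i$ are a node row for each node, a further gate row for each gate, and rows $(g,v,0),(g,v,1)$ for each gate $g$ and $v\in N(g)$. There are also *linking rows* $(i,j,0),(i,j,1)$ for $i\in[L]$ and $j\in[N]$. The columns of $\Gamma_i$ are as follows.

- For a node $v$ and a bit $\beta$, a column contains the node row of $v$ and the rows $(g,v,1-\beta)$ for all $g$ with $v\in N(g)$. If $v$ is the input $u_j$, it also contains $(i,j,\beta)$ and $(i+1,j,1-\beta)$.
- For a gate $g$ and an assignment $\varphi$ to $N(g)$ that respects the gate, a column contains the gate row of $g$ and the rows $(g,v,\varphi(v))$, $v\in N(g)$.

The column that gives the output node the bit 0 costs 1. All others cost 0.

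A solution chooses one bit for each node and one assignment for each gate. The rows $(g,v,\cdot)$ force these choices to agree. The linking rows force all circuits to receive the same $u$. Solutions thus correspond to tuples $(u,\xi_1,\dots,\xi_L)$, and the cost is the number of rejecting circuits. The problem is feasible, and $z^{\rm IP}\ge1$ because $\bigcap_iR_i=\emptyset$.

Let $d_i(u)$ consist of the private rows of $\Gamma_i$ and the rows $(i,j,u_j)$ and $(i+1,j,1-u_j)$ for all $j$. Then $\sum_id_i(u)=\mathbf 1$. If $u\in R_i$, an accepting computation partitions $d_i(u)$ at cost 0. This is a splitting with all budgets 0.

It remains to shorten the columns. For a column with rows $r_1,\dots,r_h$, add private rows $\rho_t,\rho'_t$ for $t\in[h]$. Replace the column by the triples $\{r_t,\rho_t,\rho'_t\}$ and the pairs $\{\rho'_t,\rho_{t+1}\}$, with $t$ read modulo $h$. The first triple inherits the cost, and the other new columns cost 0. The new rows form a cycle, so a solution uses either all the triples or all the pairs. These choices correspond to using and not using the old column. We add the new rows of $\Gamma_i$ to $d_i(u)$.

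The number $m$ and the size of the splitting are $\mathrm{poly}(s)$. If the polynomial in Lemma 4 is chosen large enough, Lemma 1 gives $F(\mathbf 1)\le0$. □

**Example (continued).** For the factoring pair the construction is explicit and $z^{\rm IP}=1$. An optimal solution can be written down from $6=2\cdot3$. Yet let $F$ be any dual function with $F(\mathbf 1)>0$. By (2), $F(d_0(u))\le0$ for $u\in R_0$, and $F(d_0(u))\ge F(\mathbf 1)>0$ for $u\in R_1$. So $r$ evaluations of $F$ factor any product of two primes of at most $r$ bits. □

*Remark 2.* For $\alpha=K\mathbf 1$, the function (1) equals
$$\min\{cx+K\mathbf 1(d-Ax):Ax\le d,\ x\in\mathbb Z^n_+\}.$$
It is an OSF as soon as $K>2\max\{|cx|:Ax\le b,\ x\in\mathbb Z^n_+\}$, and it can be evaluated with an NP oracle. So if $\mathrm{NP}\subseteq\mathrm{P/poly}$, it has size polynomial in the length of the IP. For set partitioning with at most two ones per column, evaluating it is a weighted matching problem. The number three in Theorem 1 is therefore best possible.

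## 4 Approximately Optimal Subadditive Functions

For covering and packing, linear functions already approximate the optimum, and we ask whether small nonlinear functions do better.

The dual of the covering problem $\min\{\mathbf 1x:Ax\ge\mathbf 1,\ x\in\mathbb Z^n_+\}$ ranges over nondecreasing subadditive $F$ with $F(a_j)\le1$. With at most $k$ ones per column, some linear $F$ has $F(\mathbf 1)\ge z^{\rm IP}/(1+\ln k)$, Lovász (1975).

**Theorem 2.** *Suppose that Assumption 1 holds. For every sufficiently large $k$ and every polynomial $p$, there is a set covering problem with unit costs and at most $k$ ones per column in which every nondecreasing feasible subadditive $F$ of size at most $p(m)$ satisfies*
$$F(\mathbf 1)\le\frac{z^{\rm IP}}{\ln k-13\ln\ln k}.$$
*If Assumption 1 holds also for quasi-polynomial size bounds and the columns are unrestricted, the denominator can be replaced by $(1-\varepsilon)\ln m$ for any fixed $0<\varepsilon<1$, with $n\le m$.*

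The dual of the packing problem $\max\{\mathbf 1x:Ax\le\mathbf 1,\ x\in\mathbb Z^n_+\}$ minimizes $\Pi(\mathbf 1)$ over *price functions*. These are the nondecreasing $\Pi$ such that $-\Pi$ is subadditive and $\Pi(a_j)\ge1$. In an auction, $\Pi(d)$ is the price of the bundle $d$. Charging 1 for each row used by a maximal packing gives a linear price function with $\Pi(\mathbf 1)\le kz^{\rm IP}$.

**Theorem 3.** *Suppose that Assumption 1 holds. There is an absolute constant $\kappa>0$ with the following property. For every sufficiently large $k$ and every polynomial $p$, there is a set packing problem with unit values and at most $k$ ones per column in which every price function of size at most $p(m)$ satisfies $\Pi(\mathbf 1)\ge\kappa k\,z^{\rm IP}$.*

### 4.1 A Common Framework

We use two published results. Distances are relative Hamming distances.

**Proofs of proximity** (Ben-Sasson et al. (2006), Dinur and Reingold (2006)). *For every $\delta>0$ there are constants $q$ and $\varepsilon>0$ with the following property. For every circuit $\Gamma$ there is a list of $\mathrm{poly}(|\Gamma|)$ constraints, each on $q$ Boolean variables taken from the inputs of $\Gamma$ and auxiliary variables. Every accepted input extends to an assignment that satisfies all constraints. Every assignment whose input part is at distance more than $\delta$ from all accepted inputs violates at least a fraction $\varepsilon$ of them.*

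**Parallel repetition** (Raz (1998)). *Suppose that a two-player one-round game has at most $a$ answers per player and value at most $1-\varepsilon$, where $\varepsilon>0$. Then its $\ell$-fold parallel repetition has value at most $2^{-2\gamma\ell}$, where $\gamma>0$ depends only on $a$ and $\varepsilon$.*

Let $R_0,R_1\subseteq\{0,1\}^N$ be disjoint, nonempty and of nondeterministic size at most $s$, with circuits $\Gamma_0,\Gamma_1$. Put $M=8s$. By the Gilbert–Varshamov bound there is a linear code $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^M$ of distance at least $1/4$.

Apply the first result, with $\delta=1/14$, to the circuit that accepts $(w^i,u,\xi)$ when $w^i=\mathrm{Enc}(u)$ and $\Gamma_i(u,\xi)=1$. This gives constraint lists $\Phi_0,\Phi_1$, which we take on disjoint sets of variables. Repeat the shorter list cyclically until both have the same length $E$. This reduces a violated fraction by a factor of at most two.

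Write $\mathrm{viol}_i$ for the violated fraction of $\Phi_i$. All assignments $\psi_0,\psi_1$ satisfy
$$\mathrm{viol}_0(\psi_0)+\mathrm{viol}_1(\psi_1)+\mathrm{dist}(\psi_0(w^0),\psi_1(w^1))\ge\varepsilon_0:=\min\{\varepsilon/2,1/12\}.\tag{4}$$
Indeed, $w^i$ makes up at least $8/9$ of the input. If (4) failed, each $\psi_i(w^i)$ would be within $\frac98\cdot\frac1{14}<\frac1{12}$ of $\mathrm{Enc}(R_i)$. Two distinct codewords would then be at distance less than $1/4$.

**Vertices and labels.** Give each side $i\in\{0,1\}$ new *public* variables $\bar w^i_1,\dots,\bar w^i_M$, and put $Q=q+2$. A *check* is a triple $(i,j,e)\in\{0,1\}\times[M]\times[E]$. Its $Q$ positions hold $\bar w^i_j$, then $w^i_j$, then the variables of constraint $e$ of $\Phi_i$. A *label* of the check is a string of $Q$ bits whose first two bits are equal and whose remaining bits satisfy the constraint.

A *vertex* is an $\ell$-tuple of checks, and $V$ is the set of vertices. The *type* $I\in\{0,1\}^\ell$ of a vertex lists the sides of its checks. A label of a vertex consists of a label for each check, so there are at most $2^{Q\ell}$ of them.

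**Keys and answers.** A *query* is a pair $(v,\pi)\in V\times[Q]^\ell$, which selects one position in each check. Random queries are uniform, and keys have the induced distributions.

- The *inner key* $y$ lists the selected variables. It determines the type of $v$. The *inner answer* $\alpha\in\{0,1\}^\ell$ of a label lists its bits in the selected positions.
- The *outer key* $\bar y$ has entry $j$ where the selected variable is $\bar w^0_j$ or $\bar w^1_j$, and entry $*$ elsewhere. The *outer answer* $\bar\alpha$ is the restriction of $\alpha$ to the coordinates where $\bar y$ is not $*$.

Thus $y$ determines $\bar y$, while $\bar y$ carries no information about the type. For $u=(u_1,\dots,u_\ell)\in(\{0,1\}^N)^\ell$ put
$$\mathrm{code}(u,\bar y)=\big(\mathrm{Enc}(u_t)_{\bar y_t}\big)_{t:\,\bar y_t\ne*}.$$
If $u\in R_I$, choose for each $t$ a satisfying assignment of $\Phi_{i_t}$ with $w^{i_t}=\bar w^{i_t}=\mathrm{Enc}(u_t)$. These assignments give every vertex of type $I$ an *honest label*. The inner answers of honest labels depend only on the inner key, and their outer answers equal $\mathrm{code}(u,\bar y)$.

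The next lemma says that inner and outer answers cannot both be predictable across all types. A *table* assigns to each key nonnegative weights on the answers, with sum at most 1. Given a table $G$ on inner keys and a table $H$ on outer keys, put
$$g(v,\sigma)=\mathbb E_\pi\,G(y,\alpha),\qquad h(v,\sigma)=\mathbb E_\pi\,H(\bar y,\bar\alpha),$$
where the keys belong to $(v,\pi)$ and the answers to the label $\sigma$.

**Lemma 5.** *There is an absolute constant $\gamma>0$ such that all tables satisfy*
$$\mathbb E_v\max_\sigma g(v,\sigma)h(v,\sigma)\le2^{-\gamma\ell}.$$

*Proof.* Consider the following game. The referee draws two uniform checks. With probability $1/Q$ the pair is *flagged* and the checks share their index $j$. All other choices are independent. The referee also draws an independent uniform position in each check.

The first player sees both checks and the flag, and returns two labels. The second player sees only the two selected variables, and returns two bits. They win if the bits match the labels in the selected positions and, for a flagged pair, the labels have the same first bit.

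Fix deterministic strategies. Call $(j,e,e')$ *bad* if the players lose on the flagged pair $(0,j,e),(1,j,e')$ for some choice of positions. If a fraction $\beta$ of the triples is bad, they lose with probability at least $\beta/(4Q^3)$.

For each $e'$ define an assignment $\psi_0^{e'}$ on side 0. A variable receives the bit that the second player returns for it when it is paired with the last variable of constraint $e'$ of $\Phi_1$. Define $\psi_1^e$ symmetrically. If $(j,e,e')$ is not bad, these assignments agree with the two labels of the first player. Hence $\psi_0^{e'}$ satisfies constraint $e$, $\psi_1^e$ satisfies constraint $e'$, and $\psi_0^{e'}(w^0_j)=\psi_1^e(w^1_j)$. Averaged over $e,e'$, each term of (4) is thus at most $\beta$. So $\beta\ge\varepsilon_0/3$, and the repeated game has value at most $2^{-2\gamma\ell}$ for an absolute $\gamma>0$.

Now give every vertex a maximizing label, with values $g(v)$ and $h(v)$. In the repeated game, the flags and the shared indices form a random outer key $\bar y$. Given $\bar y$, the first player receives two independent vertices, each distributed as the vertex of a random query with outer key $\bar y$. Let this player return their labels.

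The second player receives an inner key of each vertex, from fresh uniform positions. Let this player draw the two answers independently from $G$, answering arbitrarily with any remaining probability. Put
$$\phi(\bar y,\bar\alpha)=\mathbb E\big[g(v)\cdot[v\text{ has outer answer }\bar\alpha]\ \big|\ \bar y\big].$$
The players win with probability at least $\mathbb E_{\bar y}\sum_{\bar\alpha}\phi^2$. Since $\sum_{\bar\alpha}H^2\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_v\,g(v)h(v)=\mathbb E_{\bar y}\sum_{\bar\alpha}\phi H\le\Big(\mathbb E_{\bar y}\sum_{\bar\alpha}\phi^2\Big)^{1/2}\le2^{-\gamma\ell}.\qquad\square$$

### 4.2 Set Covering

We use a two-level version of the partition systems of Feige (1998). The first level depends only on outer answers, which will make the splitting computable from $u$. Let $\lambda$ be a large integer, and put
$$T=\lambda^2(\lambda-1),\qquad\ell=\lceil(32/\gamma)\log_2\lambda\rceil.$$

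Fix an outer key. A *mark* is a triple $(t,r,\alpha)\in[\lambda]\times[\lambda]\times\{0,1\}^\ell$. We call $t$ its *team* and $(t,r)$ its *seat*. A *collision* consists of three marks
$$(t,r,\alpha),\quad(t,r',\alpha),\quad(t',r'',\alpha')\qquad\text{with } r\ne r',\ t\ne t',\ \bar\alpha=\bar\alpha'.$$
A *point* is a pair $(\beta,\zeta)$, where $\beta$ maps outer answers to $[\lambda]$ and $\zeta$ maps pairs $(t,\alpha)$ to $[\lambda]$. The mark $(t,r,\alpha)$ *covers* the point if $\beta(\bar\alpha)=t$ and $\zeta(t,\alpha)=r$.

**Lemma 6.** *For large $\lambda$ and every outer key, there is a list of $\lceil2\lambda^4\exp(\lambda)\rceil$ points such that any set of at most $T$ marks covering all of them contains a collision.*

*Proof.* Fix a set of at most $T$ marks without a collision, and group them by $\bar\alpha$. For a uniform point, the events of being missed by the different groups are independent. Consider a group of $a$ marks, of which $a_t$ are in team $t$.

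If only one team occurs, the group covers the point with probability $\xi\le\min\{1/\lambda,a/\lambda^2\}$. It misses with probability
$$1-\xi\ge\exp\Big(-\frac{\xi}{1-\xi}\Big)\ge\exp\Big(-\frac a{\lambda(\lambda-1)}\Big).$$
If several teams occur, no two marks of the group share $(t,\alpha)$. By convexity the group misses with probability
$$\frac1\lambda\sum_t\Big(1-\frac1\lambda\Big)^{a_t}\ge\Big(1-\frac1\lambda\Big)^{a/\lambda}\ge\exp\Big(-\frac a{\lambda(\lambda-1)}\Big).$$
Hence the whole set misses the point with probability at least $\exp(-\lambda)$. It covers a random list of the stated length with probability at most $\exp(-2\lambda^4)$. There are at most $(\lambda^22^\ell+1)^T=\exp(O(\lambda^3\log\lambda))$ sets, so a union bound applies. □

A random *block* is drawn in three steps. Draw an outer key $\bar y$. For each team $t$ independently, draw an inner key $y_t$ conditional on $\bar y$. For each seat $(t,r)$ independently, draw a query conditional on $y_t$.

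A *list assignment* gives each vertex at most $T$ labels. It produces the mark $(t,r,\alpha)$ in a block if some assigned label answers $\alpha$ to the query in seat $(t,r)$.

**Lemma 7.** *Let $\lambda$ be large and $B=\lambda^6|V|$. There is a collection of between $(1-2/\lambda)B$ and $B$ blocks such that every vertex occupies at most $\lambda^8$ seats and every list assignment produces collisions in at most $2B/\lambda$ blocks.*

*Proof.* Fix a list assignment. Let $TG(y,\alpha)$ be the probability that some assigned label answers $\alpha$ to a random query with inner key $y$. Define $H$ likewise for outer keys. Both are tables.

Fix the three seats of a possible collision. Given the query in the first seat, the other two queries are independent. They are drawn conditional on its inner key and on its outer key, respectively. Summing over the labels $\sigma$ assigned to the first vertex, the collision has probability at most
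$$T^2\,\mathbb E_{v,\pi}\sum_\sigma G(y,\alpha)H(\bar y,\bar\alpha)\le T^3\,\mathbb E_v\max_\sigma\min\{g,h\}\le T^32^{-\gamma\ell/2}\le\lambda^{-7}.$$
Here we used $G,H\le1$, then $\min\{g,h\}\le\sqrt{gh}$ with Jensen's inequality and Lemma 5. There are at most $\lambda^5$ choices of seats, so a random block has a collision with probability at most $1/\lambda$.

Draw $B$ independent blocks. By Hoeffding's inequality, more than $2B/\lambda$ of them have collisions with probability at most $\exp(-2\lambda^4|V|)$. There are $\exp(O(\lambda^3\log\lambda)|V|)$ list assignments. The claim on collisions thus holds for all of them with probability more than $1/2$.

The number of seats occupied by a vertex is a sum of independent terms in $[0,\lambda^2]$. Its mean is $\lambda^8$, so its variance is at most $\lambda^{10}$. Its expected excess over $\lambda^8$ is therefore at most $\lambda^5$. With probability at least $1/2$, the total excess is at most $2\lambda^5|V|=2B/\lambda$. Fix an outcome with both properties, and remove the excess by deleting at most $2B/\lambda$ blocks. □

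*Proof of Theorem 2.* Take the blocks of Lemma 7. Each block has one row for every point in the list that Lemma 6 gives for its outer key. There is a column for each vertex $v$ and label $\sigma$. In each block it contains the points covered by the marks that $\sigma$ produces in the seats of $v$. Zero columns are dropped. Every column has at most $3\lambda^{12}\exp(\lambda)$ ones.

Every row $(\beta,\zeta)$ lies in some column. To see this, pick any outer answer $\bar\alpha$ and label team $t=\beta(\bar\alpha)$ honestly. Where a public variable is selected, overwrite the first two bits of the check so as to obtain $\bar\alpha$. All seats of the team now give the same answer $\alpha$, and seat $(t,\zeta(t,\alpha))$ covers the row.

We next bound $z^{\rm IP}$. Given a cover, assign to each vertex its chosen labels if there are at most $T$ of them, and no labels otherwise. Let the *load* of a block be the sum, over its seats, of the number of labels that the cover chooses at the vertex in that seat. A block of load at most $T$ has a collision by Lemma 6. So at least $(1-4/\lambda)B$ blocks have load more than $T$. Each column contributes at most $\lambda^8$ to the total load, and therefore
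$$z^{\rm IP}\ge(1-4/\lambda)BT/\lambda^8\ge(\lambda-5)|V|.\tag{5}$$

Now form the set partitioning problem whose columns are all nonempty subsets of the columns above, at unit cost. Every $F$ in the theorem is a dual function of this problem. We split it along the sets $R_I$. Put the row $(\beta,\zeta)$ of a block with outer key $\bar y$ into $d_I(u)$, where $I$ is the type of team $\beta(\mathrm{code}(u,\bar y))$. Let $\theta_I$ be the number of vertices of type $I$.

Suppose that $u\in R_I$, and consider a row of $d_I(u)$ with its team $t$. Under the honest labels, all seats of this team give the same answer $\alpha$, and $\bar\alpha=\mathrm{code}(u,\bar y)$. So seat $(t,\zeta(t,\alpha))$ covers the row. Thus the honest columns cover $d_I(u)$, and subsets of them partition it at cost at most $\theta_I$.

The splitting has size $\mathrm{poly}(m,s,2^\ell)$, where $m\le3\lambda^{10}\exp(\lambda)|V|$ and $|V|=s^{O(\ell)}$. For fixed $\lambda$ these quantities are polynomial in $s$. By Assumption 1 and Lemma 3 we can choose $R_0,R_1$ so that Lemma 1 applies. Together with (5) it gives
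$$F(\mathbf 1)\le|V|\le z^{\rm IP}/(\lambda-5).$$
Let $\lambda$ be the largest integer with $3\lambda^{12}\exp(\lambda)\le k$. Then $\lambda-5\ge\ln k-13\ln\ln k$ for large $k$.

For the second statement take $s$ large and $\lambda=\lceil\ln^2s\rceil$. Then $\ln m\le(1+o(1))\lambda$, and the covering problem has $n\le2^{Q\ell}|V|\le m$ columns. All circuits in the argument have size $\exp(O(\log^2s))$, so quasi-polynomial inseparability suffices. □

### 4.3 Set Packing

We use the affine plane gadget of Lee et al. (2024) and, as they do, a sparse random structure. Let $P\ge64$ be a prime, and put
$$\ell=\lceil(7/\gamma)\log_2P\rceil,\qquad D=Q^\ell|V|.$$
There are at most $D$ keys of either kind. Let $W$ contain $PQ^\ell$ copies of every vertex, so that $|W|=PD$. We call the copies vertices as well.

An *inner round* is the following experiment. Each inner key $y$, of probability $\mu(y)$, has $\lceil2D\mu(y)\rceil$ *buckets*. Each $v\in W$ independently picks a uniform $\pi$ and then a uniform bucket of the key of $(v,\pi)$. Each bucket independently picks a uniform function $\varphi$ from the answers to the field $\mathbb F_P$. There are at most $3D$ buckets, and each has at most $P/2$ members in expectation. An *outer round* is defined in the same way with outer keys and answers.

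A *labeled set* is a subset of $W$ with one label for each member. It is *consistent* in a round if, in every bucket, the answers of its members have the same image under $\varphi$.

**Lemma 8.** *For every labeled set $X$ with $25D$ members, there is a kind of round in which $X$ is consistent with probability at most $P^{-2D}$.*

*Proof.* Draw a uniform query from $W\times[Q]^\ell$. Let $G(y,\alpha)$ be the probability, given the inner key $y$, that its vertex belongs to $X$ and answers $\alpha$. Define $H$ likewise. Since $2^{-\gamma\ell}\le P^{-7}$, Lemma 5 and Markov's inequality show that at most $D$ members have both $g\ge P^{-3}$ and $h\ge P^{-3}$. Hence there is a set $X'\subseteq X$ of $12D$ members that all have $g<P^{-3}$ or all have $h<P^{-3}$. We treat the first case with an inner round. The second is identical with an outer round.

Divide $X'$ into classes according to bucket and answer. If there are more than $6D$ classes, the functions $\varphi$ make $X'$ consistent with probability at most $P^{-(6D-3D)}$.

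If there are at most $6D$ classes, some set $Z\subseteq X'$ of size $6D$ meets all of them. Fix $Z$ and condition on the choices of its members. For $v\in X'\setminus Z$, let $\rho_v$ be the probability that $v$ has the same bucket and answer as a member of $Z$.

Call $(y,\alpha)$ *heavy* if $G(y,\alpha)>P^{-2}$. Each $v\in X'$ produces a heavy pair with probability at most $1/P$. If $(y,\alpha)$ is not heavy, the expected number of members of $X$ that answer $\alpha$ in a given bucket of $y$ is
$$\frac{|W|\,\mu(y)\,G(y,\alpha)}{\lceil2D\mu(y)\rceil}\le\frac1P.$$
Therefore $\sum_v\rho_v\le|X'\setminus Z|/P+|Z|/P=12D/P$. By independence and the arithmetic–geometric mean inequality, $Z$ meets all classes with probability $\prod_v\rho_v\le(2/P)^{6D}$. Summing over at most $2^{12D}$ sets $Z$ gives at most $(8/P)^{6D}\le P^{-3D}$.

The total probability is at most $2P^{-3D}\le P^{-2D}$. □

*Proof of Theorem 3.* The number of labeled sets with $25D$ members is at most $(P2^{Q\ell})^{25D}\le P^{tD}$, where
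$$t=\lceil25(1+Q+7Q/\gamma)\rceil$$
is an absolute constant. Run $t$ inner and $t$ outer rounds independently. By Lemma 8, some such set is consistent in all rounds with probability at most $P^{-tD}\le1/P$.

Discard every vertex that, in some round, shares its bucket with at least $P$ others. By Chebyshev's inequality this happens to a given vertex with probability at most $2/P$ per round. So more than half of $W$ is discarded with probability at most $8t/P$. For $P>8t+1$ we can fix an outcome in which the remaining set $W'$ has at least $PD/2$ members and no labeled set of size $25D$ is consistent in all rounds.

In each bucket, give the members $v$ of $W'$ distinct intercepts $\iota(v)\in\mathbb F_P$. The packing problem has one row for each $v\in W'$, and a plane $\mathbb F_P^2$ of rows for each bucket of each round. There is a column for each $v\in W'$ and label $\sigma$. It contains the row of $v$ and, in each bucket of $v$, the line with intercept $\iota(v)$ whose slope is the image under $\varphi$ of the answer of $\sigma$. It has $2tP+1$ ones.

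Lines with distinct intercepts are disjoint exactly when their slopes are equal. Packings are therefore labeled subsets of $W'$ that are consistent in all rounds, and $z^{\rm IP}<25D$.

Write the problem in equality form, with costs $-1$ and with slack columns of cost 0. If $\Pi$ is a price function, then $-\Pi$ is a dual function. Given $u$, distribute the rows among the sets $d_I(u)$ as follows.

- The row of $v$ goes to the type of $v$.
- The plane of an inner bucket goes to the type of its key.
- In an outer bucket with key $\bar y$, the line with slope $\varphi(\mathrm{code}(u,\bar y))$ and intercept $\iota(v)$ goes to the type of $v$. These lines are disjoint.
- All other rows go to the type $(0,\dots,0)$.

If $u\in R_I$, the honest columns of the vertices of type $I$ in $W'$ are pairwise disjoint and lie in $d_I(u)$. Slack columns fill the rest of $d_I(u)$. So we have a splitting whose budgets sum to $-|W'|$.

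For fixed $P$, both $m$ and the size of the splitting are polynomial in $s$. Choose $R_0,R_1$ by Assumption 1. Lemmas 3 and 1 give
$$\Pi(\mathbf 1)\ge|W'|\ge PD/2\ge(P/50)\,z^{\rm IP}.$$
By Bertrand's postulate we can take $(k-1)/(4t)\le P\le(k-1)/(2t)$. The theorem follows with $\kappa=1/(400t)$. □

## 5 Applications

### 5.1 Cutting Planes and the Group Problem

Every subadditive function, feasible or not, gives the valid inequality
$$\sum_jF(a_j)x_j\ge F(b).\tag{6}$$
One might hope that many small functions together achieve what a single one cannot.

**Corollary 1.** *Under Assumption 1 or Assumption 2, for every polynomial $p$ there is a feasible set partitioning problem with $z^{\rm IP}\ge1$ whose LP relaxation still has value 0 after (6) is added for all subadditive $F$ of size at most $p(m)$.*

*Proof.* For a problem from Theorem 1, the strengthened LP is finite and feasible, and its value is nonnegative. Its dual has a basic optimal solution with at most $n$ nonzero multipliers, each of polynomial length. The corresponding combination of a linear function and the functions $F$ is feasible and subadditive. It has size $\mathrm{poly}(m,p(m))$, and its value at $b$ is the value of the LP. Apply Theorem 1 with this larger polynomial. □

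The obstruction is already present with a single row, in the setting of Gomory and Johnson (1972).

**Corollary 2.** *Under Assumption 1 or Assumption 2, for every polynomial $p$ there are $m$ and a feasible equality knapsack problem, with positive costs and length $\mathrm{poly}(m)$, such that $z^{\rm IP}\ge2^m$ while every feasible subadditive function of size at most $p(m)$ has value at most $m$. The same holds for the cyclic group problem.*

*Proof.* Take a problem from Theorem 1 for a sufficiently large polynomial. Put $K=2^m$ and $\langle d\rangle=\sum_td_tK^{t-1}$. Minimize $\sum_j(1+Kc_j)x_j$ over $x\in\mathbb Z^n_+$ subject to $\sum_j\langle a_j\rangle x_j=\langle\mathbf 1\rangle$. The equation is read over the integers, or modulo $K^m$ for the group problem. Both problems are feasible.

A solution of value less than $K$ has $cx=0$ and $\sum_jx_j<K$. Then no carries occur in base $K$, so $Ax=\mathbf 1$, which is impossible. On the other hand, if $f$ is feasible and subadditive for either problem, then
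$$F(d)=\big(f(\langle d\rangle)-\mathbf 1d\big)/K$$
is a dual function of the set partitioning problem. Theorem 1 gives $f(\langle\mathbf 1\rangle)\le m$. □

### 5.2 Computing an OSF from an Optimal Solution

The algorithm of Klabjan (2003) first finds an optimal primal solution and then builds an OSF, and its last stage is reported to be the bottleneck. Our construction shows that this task is hard in its own right. The proof uses the self-reduction argument of Selman (1979).

**Proposition 1.** *Suppose that a polynomial-time algorithm, given a set partitioning problem and an optimal solution, outputs a circuit for an OSF. Then $\mathrm P=\mathrm{NP}$.*

*Proof.* Given a Boolean formula, let $\Gamma_0,\Gamma_1$ be obtained by fixing its first variable. Apply the construction of Theorem 1 with $N=0$, so that $\mathbf 1=d_0+d_1$. Add the column $\mathbf 1$ at cost 1, and present this column as the optimal solution.

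If the two formulas are not both satisfiable, this solution is indeed optimal. The OSF then has $F(d_0)+F(d_1)\ge1$, and $F(d_i)\le0$ if $\Gamma_i$ is satisfiable. We discard a formula with $F(d_i)>0$. If the algorithm gives no usable output within its time bound, both formulas are satisfiable and we discard either one. In every case satisfiability is preserved. Repeating this for each variable decides it. □

## 6 Conclusions

Under either of two standard assumptions, no family of optimal subadditive functions is easy both to encode and to evaluate. The difficulty of evaluating generator functions therefore cannot be removed by a better choice of family. Under the first assumption, polynomial-size subadditive functions also have the same worst-case gap as linear functions, up to lower order terms for set covering and up to a constant factor for set packing.

These are worst-case results, and they are compatible with the small generator sets that Klabjan (2003) reports for practical instances. We do not know whether $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, which is necessary for the conclusion of Theorem 1, is also sufficient. It would also be interesting to find the gap for set packing as a function of $m$ when the columns are unrestricted.
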